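\documentclass[10pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathcal{F}}
\newcommand{\parthead}[1]{\vspace{1.5em}\begin{center}\textbf{\Large #1}\end{center}}

\begin{document}
\title{The Saturation Throughput of IEEE~802.11 Type\\ Networks with General Backoff Sequences\\ is Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a single cell of $n$ identical saturated nodes that run the IEEE~802.11 DCF with uniform backoff counters, a retry limit, and an arbitrary sequence of contention windows $W_0,\ldots,W_K$. The exact Markov model has $S^n$ states, where $S=W_0+\cdots+W_K$. A long line of work replaces it by small approximate models, including models designed for short term unfairness. We prove that, unless P${}={}$NP, no model is both tractable and accurate for all backoff sequences. Even with all inputs in unary, it is NP-hard to distinguish a cell with collision probability near $0$ and nearly maximal throughput from one with collision probability near $1$ and nearly zero throughput. Under the Exponential Time Hypothesis this distinction requires time $S^{\Omega(n)}$, so solving the full Markov chain is optimal up to a constant factor in the exponent. The proof encodes a covering problem in the backoff sequence, so that a short term unfair regime gives way to a lasting jam exactly when a small cover exists. The hard sequences use five window sizes and are not monotone. The case of nondecreasing sequences remains open.
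\end{abstract}

\section{Introduction}

In a saturated single cell that uses the IEEE~802.11 Distributed Coordination Function (DCF), contention is determined by the number of nodes $n$ and a list of contention windows $W_0,\ldots,W_K$. The basic task of performance analysis is to obtain the collision probability and the throughput from these numbers. An exact Markov model is easy to write down, but it has $S^n$ states, with $S=W_0+\cdots+W_K$. Bianchi \cite{bianchi} and Kumar et al.\ \cite{kumar} replace this chain by one scalar fixed point equation, which is very accurate for the parameters of the standard.

For other parameters the equation can fail. Ramaiyan et al.\ \cite{ramaiyan} and Bhattacharya and Kumar \cite{bk} traced such failures to \emph{short term unfairness}, in which one node holds the channel for a long time while the others wait. The latter authors sought a parsimonious analysis for general backoff sequences. They proposed one with three state dependent attempt rates and an auxiliary chain of $O(nS)$ states. It agrees well with simulations on their test sequences, but it has no error bound. One may hope that some further refinement is accurate for every sequence and still much smaller than the exact chain. We show that, under standard complexity assumptions, there is no such refinement.

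\vspace{1mm}
\noindent\textbf{Summary of contributions}
\vspace{1mm}

\noindent We work with the exact model of \cite{kumar,bk}, with negligible propagation delay and no ordering imposed on the windows. We prove that it is NP-hard to tell whether the steady state collision probability is at most $\epsilon$ or at least $1-\epsilon$. Under the Exponential Time Hypothesis (ETH), the complexity of this question is $S^{\Theta(n)}$ (Theorem~\ref{thm:main}). The size of the state space, which \cite{bk} identifies as the obstacle to an exact analysis, is thus also the worst case cost of the crudest approximation, up to a constant factor in the exponent. The proof occupies Sections~\ref{sec:construction}--\ref{sec:no}, and Section~\ref{sec:implications} draws consequences for modeling and parameter tuning.

Our hard sequences are not monotone, whereas the standard and the examples of \cite{bk} use nondecreasing windows. We do not settle the complexity of that subclass.

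\subsection{Related Work}

Rigorous support for the fixed point analysis comes from mean field limits \cite{bordenave,benaim}. Cho et al.\ \cite{cho} proved that the limit is globally stable when all scaled attempt rates are at most one, and exhibited bistable and oscillating systems. For finitely many nodes with unlimited exponential backoff, Barletta and Borgonovo \cite{barletta} and Combes et al.\ \cite{combes} studied recurrence, capture and metastability. Goldberg and Lapinskas \cite{gl} proved that every backoff sequence, monotone or not, is unstable in the infinite population model. The counterexamples in this literature defeat particular approximations. They leave room for better ones.

Hardness results are known for other network models. Louth et al.\ \cite{louth} proved that blocking probabilities in loss networks are hard to compute and to approximate; this is the closest result in spirit to ours. The hard-core model, which describes idealized CSMA on a conflict graph, is also hard to approximate \cite{sly}. Optimal control of queueing networks is intractable \cite{pt}, and questions about stationary distributions of constrained random walks are undecidable \cite{gamarnik}. These reductions place the hard instance in a topology or in a general transition structure. A homogeneous single cell offers neither: its nodes are identical, and each learns only whether its own attempt collided. We know of no earlier hardness result for this model.

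We borrow three devices: the externally jammed channel of Aldous \cite{aldous} (see also \cite{gl}), the use of sets with distinct differences to embed an instance in a translation invariant structure \cite{codenotti}, and the grouping argument for ETH lower bounds \cite{chen}.

\parthead{Part~I: The Model and the Main Result}

\section{A Markov Model for the System Evolution}
\label{sec:model}

As in \cite{kumar,bk}, we work in backoff time. Each node has a stage $k\in\{0,\ldots,K\}$ and a residual backoff in $\{1,\ldots,W_k\}$, which is the number of slots until its next attempt. A node that attempts alone \emph{succeeds} and moves to stage $0$. If several nodes attempt in the same slot, each moves from its stage $k$ to stage $(k+1)\bmod(K+1)$. After an attempt, a node \emph{draws} a new residual backoff, independently and uniformly from the window of its new stage. ``Time $t$'' means the end of slot $t$. Simultaneous draws are ordered by node index.

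For a stationary distribution of this chain, let $s$ and $c$ be the probabilities that a slot contains a success and a collision. Let $a$ be the mean number of attempts per slot. The collision probability and the normalized throughput are
\[
\gamma=1-\frac{s}{a},\qquad \Theta=\frac{sT_d}{1+sT_s+cT_c}.
\]
Here $T_d,T_s,T_c$ are fixed positive constants: the durations, in slots, of a payload, a successful exchange and a collision. We have $\Theta\le sT_d$, and $\Theta$ tends to its maximum $T_d/(1+T_s)$ as $s\to1$. Since the chain is finite, the long run averages from any initial state are almost surely those of some stationary distribution.

\section{The Complexity of Saturation Analysis}
\label{sec:main}

Fix $0<\epsilon<1/2$. Call a system \emph{efficient} if all its stationary distributions have $s\ge1-\epsilon$ and $\gamma\le\epsilon$. Call it \emph{collapsed} if they all have $s\le\epsilon$ and $\gamma\ge1-\epsilon$. The \emph{gap problem} is to decide which case holds, given $n,W_0,\ldots,W_K$ in unary and the promise that one of them does.

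We reduce from a covering problem. An instance consists of a finite set $U$, a family $\F$ of subsets with union $U$, and an integer $n$. It is a \emph{yes-instance} if some $n-3$ members of $\F$ partition $U$. It is a \emph{no-instance} if every cover of $U$ needs at least $n$ members. We use ETH in the following equivalent form \cite{ipz}: for some $\delta>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\delta m})$. The next lemma is standard, and the Appendix gives a proof.

\begin{lemma}\label{lem:cover}
Distinguishing yes-instances from no-instances is NP-hard, even when $n$ exceeds any given constant and $\nu:=\max\{|U|,|\F|\}\le8n$. Under ETH there is $\kappa'>0$ such that, for each sufficiently large fixed $n$, it cannot be done in time $O(\nu^{\kappa' n})$.
\end{lemma}

Part~II proves the following reduction.

\begin{theorem}\label{thm:red}
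There is an absolute constant $n_0$ with the following property. Let $(U,\F,n)$ be an instance with $n\ge n_0$, and let $N\ge\max\{|U|,|\F|,n\}$ be a multiple of $8$. In time $N^{O(1)}$ one can construct a backoff sequence with five distinct window sizes and $S\le N^{240}$ such that every stationary distribution of the $n$ node system satisfies:
\begin{enumerate}
\item[(a)] $s\le N^{-2n}$ and $\gamma\ge1-N^{-n}$ for a yes-instance;
\item[(b)] $s\ge1-N^{-2}$ and $\gamma\le1/N$ for a no-instance.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:main}
Consider the gap problem for arbitrary, not necessarily monotone, backoff sequences.
\begin{enumerate}
\item[(a)] The problem is NP-hard.
\item[(b)] Under ETH there is $\kappa>0$ such that, for each sufficiently large fixed $n$, no algorithm solves it in time $O(S^{\kappa n})$.
\item[(c)] It can be solved, and $s,c,a$ can be computed exactly for every closed class, in time $S^{O(n)}$ for $S\ge2$.
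\end{enumerate}
Parts (a) and (b) hold already for sequences with five distinct window sizes.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:red} with the least admissible $N\ge1/\epsilon$. Yes-instances give collapsed systems and no-instances give efficient ones, so (a) follows from Lemma~\ref{lem:cover}. An algorithm as in (b) would solve the covering problem in time $O(\nu^{240\kappa n+O(1)})$. This contradicts Lemma~\ref{lem:cover} when $\kappa=\kappa'/480$ and $n$ is large. For (c), the transition matrix has $S^n$ rows and rational entries of $O(n\log S)$ bits. Find its closed classes and solve their balance equations by Gaussian elimination.
\end{proof}

\parthead{Part~II: Encoding a Covering Problem in a Backoff Sequence}

\section{The Backoff Sequence}
\label{sec:construction}

Throughout Part~II, $N\ge n\ge n_0$, and $n_0$ is large enough for the stated inequalities to hold. Constants in $O(\cdot)$ are absolute. We make no attempt to optimize exponents.

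\subsection{Construction}

Assume $U\subseteq\{1,\ldots,N\}$ and write $\F=\{F_1,F_2,\ldots\}$. For indices in $\{1,\ldots,N\}$ put
\[
\sigma_i=i+2Ni^2,\qquad x_e=4\sigma_e\le9N^3,\qquad y_j=N^4\sigma_j\le3N^7 .
\]
The difference $\sigma_i-\sigma_j=(i-j)(1+2N(i+j))$ determines $i-j$ through its residue modulo $2N$. If it is nonzero, it then determines $i+j$. Hence
\begin{equation}\label{eq:sidon}
\sigma_i-\sigma_j=\sigma_{i'}-\sigma_{j'}\ne0\quad\Longrightarrow\quad(i,j)=(i',j').
\end{equation}
Set
\begin{gather*}
\ell=4N,\qquad L=N\ell+2N,\qquad P=N^8,\qquad M=N^{75},\qquad w=N^{88},\\
R=\tfrac32M(w+1),\qquad Y=N^9R,\qquad \tau=3Y,\qquad Z=N^{14}R,\qquad J=N^{60}Z.
\end{gather*}

A \emph{block} $(W,b)$ consists of $b$ consecutive stages with windows $W,1,\ldots,1$. A node that enters it draws from the window $W$ and then, as long as it collides, attempts in $b$ consecutive slots. These attempts form the \emph{burst} of the block, and the first is its \emph{wake-up}. We group blocks into three kinds of \emph{frames}, each of mean duration about $R$.
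\begin{itemize}
\item A \emph{plain frame} consists of $3M$ blocks $(w,1)$.
\item A \emph{test frame} consists of $M$ blocks $(w,1)$, then $M$ blocks $(w,L+1)$ called \emph{probes}, then $M$ blocks $(w,1)$.
\item A \emph{dense frame} consists of $\lfloor R/(\ell+\frac12)\rfloor$ blocks $(2,\ell)$.
\end{itemize}
The backoff sequence is the concatenation of the following six parts.
\begin{center}
\begin{tabular}{|l|l|}\hline
Head & a block $(1,L)$ followed by a block $(2,L/2)$\\ \hline
Rest stage & a block $(Z,1)$\\ \hline
Cover segment & $2P$ frames; frame $P+y_j+x_e$ is dense whenever $e\in F_j$, and the others are plain\\ \hline
Pause & a block $(Y,1)$\\ \hline
Test segment & $N^4$ frames; frame $x_e$ is a test frame for each $e\in U$, and the others are plain\\ \hline
Tail & a block $(Y,J)$\\ \hline
\end{tabular}
\end{center}
The window sizes are $1,2,w,Y,Z$. Also $Z\le N^{178}$ and $S\le2J\le N^{240}$.

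A wake-up from the rest stage is called a \emph{start}. A node beyond the rest stage is on a \emph{trip}, which ends when it returns to stage $0$. Attempts made in dense frames and in the tail are \emph{dense attempts} and \emph{tail attempts}.

A frame lasts at most $3R$ slots, so one pass through the head and the two segments takes at most $7PR$ slots in all. In particular, a trip that has not ended earlier reaches its tail burst within $2Y+7PR\le\tau-4L$ slots of its start. A node in the head that does not succeed leaves the head within $3L/2+1$ slots.

\subsection{How the sequence works}

Normally one node sits in the head and attempts in every slot. This is an extreme form of the capture seen in the examples of \cite{bk}. Attempts by the other nodes then collide, so these nodes move through the frames like independent clocks.

After $L$ consecutive collisions, the node in the head skips one slot with probability $1/2$. A probe is just long enough to reach that slot. The probing node then succeeds and loses its progress, unless a third node attempts in the same slot. A node in a dense frame provides this attempt. Thus, to reach the tail, a node needs each of its test frames to be matched by a dense frame of another node. By \eqref{eq:sidon}, one node can match only test frames that belong to a single set $F_j$.

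Once two nodes enter the tail together, they jam the channel and everyone else follows. The jam can then last $N^{20n}$ slots, but it ends within about $\exp(N^{62})$ slots. In a yes-instance, a suitable alignment of the clocks has probability at least $N^{-17n}$, so the jam dominates. In a no-instance, reaching the tail needs an event of probability about $\exp(-N^{66})$ or less, so capture dominates.

\section{Basic Properties of the System Evolution}
\label{sec:basic}

\subsection{Free trajectories and estimates on draws}

The \emph{free trajectory} of a node from a given time is the path it would follow if all its attempts collided. Given the current state, the free trajectories are independent. We couple them to the system so that each node follows its free trajectory until its next success.

\vspace{1mm}
\noindent\textbf{Observations:}
\begin{enumerate}
\item[(O1)] Given the past, the expected number of draws from windows of size at least $V$ that a node makes in the next $hV$ slots is at most $2(h+1)$. Indeed, these draws, truncated at $V$, have conditional means at least $V/2$ and sum to at most $(h+1)V$.
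\item[(O2)] Given the past, such a draw places its wake-up within $d\ge1$ slots of a past or already scheduled wake-up with probability at most $3nd/V$. This is because each other node has only one scheduled attempt.
\item[(O3)] Suppose a rule, depending only on the past, \emph{restricts} certain draws to subsets of their windows. In the \emph{restricted system} these draws are uniform on the subsets. If the product of the relative sizes of the subsets is always at least $\eta$, then any event with a finite horizon has probability at least $\eta$ times its probability in the restricted system. This follows by comparing the probabilities of individual paths.
\end{enumerate}

Consider the free trajectory of a node from the moment it enters one of the two segments. Measured from that moment, the nominal end of frame $j$ is $jR$, and the three thirds of a test frame have nominal length $R/3$ each. Call the passage \emph{regular} if every frame, and every third of a test frame, ends within $R/100$ of its nominal time.

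\begin{lemma}\label{lem:regular}
Given the past, a passage is irregular with probability at most $\exp(-N^{66})$.
\end{lemma}

\begin{proof}
Each of the at most $2P$ times in question is a constant plus a sum of independent draws. Its mean is within $NML+N^2(\ell+1)\le R/200$ of the nominal value. The squared ranges of the draws sum to at most $7PMw^2$. By Hoeffding's inequality \cite{hoeffding}, a deviation of $R/200$ from the mean has probability at most
\[
2\exp\Big(-\frac{2(R/200)^2}{7PMw^2}\Big)\le2\exp(-10^{-5}N^{67}).
\]
A union bound completes the proof.
\end{proof}

\subsection{Well separated starts restore capture}

\begin{lemma}\label{lem:success}
If node $i$ succeeds in slot $t$, then no tail burst is in progress at time $t$, and $i$ is the only node in the head at time $t+L/2$.
\end{lemma}

\begin{proof}
The other nodes are silent in slot $t$, so none is in a stage with window $1$. This gives the first claim. It also shows that any other node in the head is in stage $L$, the one with window $2$, and has residual backoff $1$. Node $i$ attempts in each of the next $L/2$ slots and stays in the head. So those nodes collide $L/2$ times and leave the head. Meanwhile no other node succeeds and no tail burst is completed, so no node enters the head.
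\end{proof}

A state is \emph{settled} if one node is in stage $0$ and all others are in the rest stage. From a settled state, every slot before the next start is a success. A settled state is \emph{calm} if the residual backoffs of the resting nodes exceed $2\tau$ and differ pairwise by more than $\tau$.

\begin{lemma}\label{lem:settle}
\begin{enumerate}
\item[(a)] Suppose that slot $t\ge\tau$ is a success, or that $t=0$ and the initial state is settled. Let a node start in slot $r>t$, and let the starts in $(t-\tau,r+\tau]$ be more than $\tau$ apart. Then the state at time $r+\tau$ is settled, with that node in stage $0$.
\item[(b)] Suppose that slot $t\ge\tau$ is a success and the starts in $(t-\tau,t+3Z]$ are more than $3\tau$ apart. Then there is a start $r\in(t,t+2Z-\tau]$, and the state at time $r+\tau$ is calm.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) No tail burst is in progress at time $t$, so any trip in progress started in $(t-\tau,t]$. We claim that such a trip, and every trip started in $(t,r]$, ends with a success within $\tau-2L$ slots of its start.

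Consider the first trip for which this fails. Its node makes $2L$ consecutive tail attempts after time $t$, all of which collide. During these slots no other node starts or is on a trip, and no node succeeds. Hence no node enters the head, and the head is empty after $3L/2+1$ slots. The next tail attempt succeeds, which is a contradiction.

Now apply Lemma~\ref{lem:success} to the success that ends the trip started at $r$. After $L/2$ more slots its node is alone in the head and all others rest. It then succeeds in every slot through $r+\tau$.

(b) At time $t+L/2$ one node is in the head and at most one is on a trip. So some node rests, and it starts at a time $r\le t+L/2+Z$. By (a), the state at time $r+\tau$ is settled. The starts then scheduled occur by time $t+3Z$, so they are more than $3\tau$ from $r$ and from each other.
\end{proof}

\section{A Small Cover Leads to Collapse}
\label{sec:yes}

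In this section $T=N^{20n}$.

\subsection{Persistence of a jam}

\begin{lemma}\label{lem:jam}
Take between $n-3$ and $n$ independent free trajectories with arbitrary states at time $0$. With probability at least $3/4$, every slot in $[3J/2,T]$ contains at least two of their tail attempts.
\end{lemma}

\begin{proof}
A free trajectory alternates between tail bursts of $J$ slots and \emph{off periods} of at most $Z+\tau$ slots. Number by $1,2,\ldots$ the off periods that follow a tail attempt made after time $0$. Each contains one rest draw. Their lengths are i.i.d., with mean at most $(Z+1)/2+\tau\le3Z/4$, and the $j$th ends before slot $3jJ/2$. We bound the probability that a trajectory is off in slot $t$ in two ways.

First let $t\ge3J/2$, and condition on all draws except the rest draw of off period $1$. This draw shifts all later off periods rigidly, and these begin more than $J$ slots apart. So, for any given slot, the probability that one of them begins there is at most $1/Z$. The length of an off period is independent of when it begins. Summing over beginnings shows that the trajectory is off at $t$ with probability at most $(3Z/4)/Z=3/4$.

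Next let $t\ge3jJ/2$ with $j\le J/Z$, and condition on all draws except the rest draws of the first $j$ off periods. Their sum shifts the later trajectory rigidly and ranges over at most $J$ consecutive integers. Hence being off at $t$ confines the sum to an interval of at most $2Z$ integers. Write each draw as $(Z/2)\xi+B'$, with $\xi$ a fair bit and $B'$ independent and uniform on $\{1,\ldots,Z/2\}$. Given the $B'$, at most four values of the sum of the bits are allowed. Each has probability at most $1/\sqrt j$.

Thus, for every $j\ge1$ and $t\in I_j=[3jJ/2,\,3(j+1)J/2)$, a trajectory is off at $t$ with probability at most
\[
p_j=\min\Big\{\frac34,\ \frac{4}{\sqrt{\min\{j,N^{60}\}}}\Big\}.
\]
Consider the first slot $t\ge3J/2$ with fewer than two tail attempts. Either $t=3J/2$, or some trajectory begins an off period at $t$ while all but at most one of the others are off. A trajectory begins at most two off periods in each $I_j$. By independence, the probability that $t\le T$ is at most
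\[
3n^2\sum_{j\le T}p_j^{\,n-5}\le3n^2\Big[\Big(\frac34\Big)^{n-9}\sum_{j\ge1}\frac{256}{j^2}+N^{20n}\big(4N^{-30}\big)^{n-5}\Big]\le\frac14 .\qedhere
\]
\end{proof}

\subsection{From capture to a jam}

\begin{lemma}\label{lem:ignite}
For a yes-instance and any calm state at time $0$, the probability that $(2Z,T]$ contains no success is at least $N^{-17n}$.
\end{lemma}

\begin{proof}
Put $t_1=Z+\tau+21PR$ and $t_2=t_1+PR\le Z+2\tau$.

\emph{Step 1: placing the starts.} Define $n-1$ target intervals of length $R/100$. Two begin at $t_1-20PR$ and $t_1-10PR$; the nodes that start in them are called \emph{runners}. For each set $F_j$ of the partition, one begins at $t_1-(P+y_j)R$; the node that starts in it is called \emph{escort $j$}. All targets lie in $(Z+\tau,Z+2\tau]$.

No rest draw is made by time $2\tau$. Restrict each rest draw made in $(2\tau,Z+\tau]$ so that its start falls in a target, an unused one if there is any. Then the only starts up to time $Z+\tau$ are the $n-1$ scheduled at time $0$. By Lemma~\ref{lem:settle}(a), each of them sends the previous occupant of stage $0$ to rest. So exactly $n-1$ draws are restricted, and the state at time $Z+\tau$ is settled, with one start scheduled in each target. Each restriction has relative size at least $R/(100Z)\ge N^{-15}$. Condition on this state.

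\emph{Step 2: the free trajectories.} Follow the free trajectories of the runners and escorts from time $Z+\tau$, with these restrictions:
\begin{itemize}
\item the first pause draw of each escort exceeds $Y/2$;
\item the runners enter the test segment at times $t_1$ and $t_1+5L$, and both begin their tail bursts in slot $t_2$;
\item after that burst, the next rest, pause and tail draws of both runners equal $1$.
\end{itemize}
These are always feasible, since a frame lasts at most $3R$ slots and $Y=NPR$. Their relative sizes have product at least $2^{-n}Z^{-10}$. In the restricted system, the following hold together with probability at least $1/2$.
\begin{enumerate}
\item[(G1)] The first passages of all $n-1$ nodes through the cover segment, and of the runners through the test segment, are regular.
\item[(G2)] The wake-ups before $t_2$ from windows of size at least $w$ are more than $4L$ apart.
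\item[(G3)] In these passages, no node makes dense attempts in more than $L/8$ consecutive slots.
\end{enumerate}
For (G1), use Lemma~\ref{lem:regular}. In (G2), the starts and the two prescribed pause wake-ups are already separated. The other wake-ups come from at most $7nMP$ draws from the window $w$. As in (O2), the failure probability is $O(n^2MPL/w)=O(1/N)$. A failure of (G3) needs $N/8$ consecutive draws equal to $1$ in a dense frame, which has probability at most $nN^2R\,2^{-N/8}$. Assume (G1)--(G3) from now on.

\emph{Step 3: the positions of the dense frames.} The runners cross the cover segment one after the other, and finish at least $PR$ slots before any escort starts. The dense frame $P+y_i+x_e$ of escort $j$ has its endpoints within $R/50$ of those of
\[
t_1+[(v-1)R,\ vR],\qquad v=y_i-y_j+x_e .
\]
These numbers $v$ are multiples of $4$, and they are distinct. Indeed, if $(i,j,e)$ and $(i',j',e')$ give the same value, then $e=e'$ and $\sigma_i-\sigma_j=\sigma_{i'}-\sigma_{j'}$. By \eqref{eq:sidon}, either the triples agree, or $i=j$ and $i'=j'$. In the latter case $e\in F_j\cap F_{j'}$, so $j=j'$ because the chosen sets are disjoint.

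Hence all dense frames are more than $R$ slots apart. Moreover each $e\in U$ lies in a chosen $F_j$, and taking $i=j$ gives $v=x_e$. So every probe of a runner lies inside a dense frame of an escort, at least $R/4$ slots from its ends.

\emph{Step 4: no runner or escort succeeds before $t_2$.} Call a slot in $(Z+\tau,t_2)$ \emph{occupied} if one of the $n-1$ free trajectories attempts in it. Let $I=\{g+1,\ldots,g+|I|\}$ be a maximal interval of occupied slots. Assume inductively that all $n-1$ nodes are still on their free trajectories at time $g$, and that the remaining node is then in stage $0$.

By (G2), (G3) and Step~3, $I$ contains at most one burst that comes from a window of size at least $w$, and at most $L/8$ further slots on each side of it. If there is no such burst, then $|I|\le L/8$. So if $I$ contains no probe, then $|I|<L$, and the node in the head attempts in every slot of $I$ and in the next slot.

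If $I$ contains a probe, then $L+1\le|I|\le5L/4+1$. The node in the head again attempts in every slot of $I$ and in the next slot, except possibly in slot $g+L+1$. That slot belongs to the probe. We check that the escort also attempts in it. The escort is in a dense frame and is silent in slot $g$. Its later silent slots in that frame therefore have the form $g+q\ell+q'$ with $1\le q'\le q$. But $L+1=N\ell+2N+1$ exceeds $q\ell+q$ for $q\le N$, and is less than $q\ell$ for $q>N$.

So all attempts of runners and escorts in $I$ collide. If the slot after $I$ precedes $t_2$, the node in the head succeeds in it and in every further unoccupied slot. This completes the induction.

\emph{Step 5: the jam.} Both runners make tail attempts throughout $[t_2,t_2+J)$. They resume after at most $7PR+3<Y/4$ slots and continue through slot $t_2+2J$. Every escort begins its tail burst in $(t_2+Y/4,\,t_2+\tau]$, so the escorts bridge this interruption. Thus every slot in $[t_2,t_2+2J]$ contains two tail attempts.

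The escorts' draws after time $t_2+\tau$ are unrestricted and play no part in (G1)--(G3). Apply Lemma~\ref{lem:jam} to the escorts from that time. With conditional probability at least $3/4$, every slot in $[t_2+2J,T]$ also contains two tail attempts. On this event the nodes stay on their free trajectories, and $[t_2,T]$ contains no success. By (O3), the probability is at least
\[
N^{-15n}\cdot2^{-n}Z^{-10}\cdot\tfrac12\cdot\tfrac34\ \ge\ N^{-17n}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:red}(a)}

Start from any state, and let $t^+$ be the first success after time $2Z$. Lemma~\ref{lem:jam}, applied from time $2Z$, gives $\Pr(2J<t^+\le T)\le1/4$.

Next consider the event that $t^+\le2J$ and two starts in $(Z,t^++3Z]$ are within $3\tau$ of each other. These starts come from rest draws made in $(0,2Z]$, in $(2Z,\min\{t^+,2J\}]$ or in $(t^+,t^++3Z]$. By (O1), a node makes on average at most $6$ such draws in the first interval and $8$ in the third. In the second it follows a free trajectory and makes at most $2$. By (O2), the event has probability at most $16n\cdot9n\tau/Z\le1/4$.

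By Lemma~\ref{lem:settle}(b), with probability at least $1/2$ either $t^+>T$ or a calm state occurs by time $2J+2Z$. Apply Lemma~\ref{lem:ignite} at the first calm state. We conclude that, from every state, $(3J,T]$ is free of successes with probability at least $\eta=N^{-17n}/4$.

Now let the chain be stationary. Let $D_t$ be the event that slot $t$ is a success and $(t+3J,t+T]$ contains none. Then $\Pr(D_t)\ge s\eta$. Among any $T$ consecutive values of $t$, at most $3J+1$ satisfy $D_t$. Therefore
\[
s\le\frac{3J+1}{\eta T}\le16JN^{-3n}\le N^{-2n}.
\]
Every node attempts at least once in $Z$ slots, so $1-\gamma=s/a\le sZ\le N^{-n}$. \hfill$\square$

\section{Without a Small Cover, Capture Prevails}
\label{sec:no}

\subsection{Return to a calm state}

\begin{lemma}\label{lem:return}
From any state, a calm state occurs within $H=5J^2/Z$ slots with probability at least $\exp(-N^{62})$.
\end{lemma}

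\begin{proof}
We restrict the rest draws so that the starts stay separated and the nodes drift into phase. Put $t^*=4J^2/Z$ and $\Delta=J+Z/2$, and consider the grid of times $t^*-Z/4+q\Delta$, $q\in\mathbb Z$. Suppose node $i$ makes a rest draw at time $r>0$. Let $d$ be $r$ minus the nearest grid point, and let $d'$ be $d$ truncated to $[-Z/4,Z/4]$. Restrict the draw to one value $B$ with
\[
|B-(Z/2-d')|\le Z/100,\qquad r+B\equiv4\tau i\pmod{4\tau n}.
\]
Such a value exists because $4\tau n\le Z/100$, and it lies in $[Z/5,Z]$. Under this rule all starts after time $Z$ are at least $4\tau$ apart.

Let $t^+$ be the first success after time $2Z$. We claim that $t^+\le t^*+Z$. Suppose $t^+>t^*$, so that all nodes follow free trajectories during $(2Z,t^*]$. A rest draw $B$ is then followed by the next one after between $B+J$ and $B+J+\tau$ slots. The offset of that draw from the next grid point is within $Z/50$ of $d-d'$. So $|d|$ falls by at least $Z/5$ per cycle while $|d|>Z/4$. Once $|d|\le Z/4$, the later draws lie within $Z/50$ of consecutive grid points.

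Since $|d|\le\Delta/2$, this takes at most $3J/Z$ cycles of at most $J+2Z$ slots, and is over before time $t^*-2J$. Each node therefore makes a rest draw within $Z/50$ of $t^*-Z/4$, and its value exceeds $Z/3$. All nodes rest at time $t^*$, and the next start is a success. This proves the claim.

Keep the rule in force until time $t^++3Z$. By Lemma~\ref{lem:settle}(b), a calm state occurs by time $t^++2Z\le H$. The rest draws of a node are always at least $Z/5$ apart, and they are more than $J$ apart during $(2Z,t^+]$. So each node makes at most $5J/Z=5N^{60}$ restricted draws. By (O3), the probability is at least $Z^{-5nN^{60}}\ge\exp(-N^{62})$.
\end{proof}

\subsection{Passing the test segment requires a cover}

Say that a node passes a probe \emph{unaided} if all $L+1$ attempts collide, and no dense or tail attempt occurs between the draw for the probe and the end of its burst.

\begin{lemma}\label{lem:probe}
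Given any history up to the draw for a probe, the probe is passed unaided with probability at most $3/4$.
\end{lemma}

\begin{proof}
Let node $i$ draw $B$ at time $t_0$, and put $t=t_0+B$. Call $i$ \emph{exposed} if, at time $t-1$, every other node has residual backoff greater than $L+1$, except possibly for one node in stage $0$. If $i$ is exposed and there is no such exception, it succeeds in slot $t$. If there is one, the two nodes collide in slots $t,\ldots,t+L-1$. The other node then draws $2$ with probability $1/2$, and $i$ succeeds in slot $t+L$. So the probability that $i$ is exposed and passes is at most $1/2$.

Consider the auxiliary system in which $i$ stays silent after $t_0$. It is independent of $B$, and for the other nodes it agrees with the real system up to time $t-1$. Call $t$ \emph{clear} if $B>5L$ and the auxiliary system has no wake-up from a window of size at least $w$ in $[t-5L,t+L]$. By (O1), it has on average at most $7n$ such wake-ups in $(t_0,t_0+2w]$. So $t$ fails to be clear with probability at most $(5L+7n(6L+1))/w\le1/4$.

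It remains to show that if $t$ is clear and the probe is passed unaided, then $i$ is exposed. In that case only nodes in the head attempt during $[t-4L,t-1]$. If a slot in $[t-4L,t-2L]$ is a success, Lemma~\ref{lem:success} leaves a single node in the head, and it is in stage $0$ at time $t-1$. Otherwise the head is empty from time $t-2L$ through $t-1$. For any other node outside the head, the next attempt after time $t-1$ is a dense attempt, a tail attempt, or a wake-up from a window of size at least $w$. None of these occurs by slot $t+L$. Hence $i$ is exposed.
\end{proof}

\begin{lemma}\label{lem:noignite}
For a no-instance and any calm state at time $0$, the probability that some node completes the test segment by time $T'$ is at most $2nT'\exp(-N^{66})$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:probe}, all $M$ probes of a given test frame are passed unaided with probability at most $(3/4)^M\le\exp(-N^{66})$. Combine this with Lemma~\ref{lem:regular} and a union bound over nodes and times. Outside an event of the stated probability, every passage begun by time $T'$ is regular, and no test frame has all its probes passed unaided by then. We show that the test segment cannot be completed in this case.

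Suppose it is, and let the first node to complete it have entered it at time $t_1$. No tail attempt occurs before this completion. So for each $e\in U$ some other node makes a dense attempt in $t_1+[(x_e-1)R,\,x_eR]$. Assign $e$ to the passage through the cover segment that contains one such attempt. If this passage began at time $r$, and the attempt lies in its frame $P+y_j+x_f$ with $f\in F_j$, then regularity gives
\begin{equation}\label{eq:match}
\Big|\frac{r-t_1}{R}+P+y_j+x_f-x_e\Big|<2 .
\end{equation}

Fix one passage. The numbers $y_j+x_f-x_e$ are multiples of $4$, so by \eqref{eq:match} they are equal for all $e$ assigned to it. The $y_j$ are distinct multiples of $N^4$ and $|x_f-x_e|\le9N^3$. Hence both $j$ and $x_f-x_e$ are the same for all these $e$. If $x_f-x_e=0$, they all lie in $F_j$. Otherwise there is only one of them, by \eqref{eq:sidon}. In both cases a single member of $\F$ contains all elements assigned to the passage.

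Dense attempts in different passages of one node are more than $(P-1)R>N^4R$ slots apart. So each of the other $n-1$ nodes contributes at most one passage. Thus $n-1$ members of $\F$ cover $U$, which is impossible for a no-instance.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:red}(b)}

Let the chain be stationary and put $T'=H\lceil\exp(2N^{62})\rceil$. By Lemma~\ref{lem:return}, the interval $[-T',0]$ contains a calm state except with probability $\exp(-\exp(N^{62}))$. Apply Lemma~\ref{lem:noignite} from the first such state, with horizon $T'+10Z$. It follows that $(0,10Z]$ contains a tail attempt with probability at most $e^{-N}$.

By (O1) and (O2), two starts in $(Z,10Z]$ are within $3\tau$ of each other with probability at most $22n\cdot9n\tau/Z=O(N^{-3})$. By (O1), the stationary rate of starts is at most $2n/Z$. So $[7Z-\tau,7Z]$ contains a start with probability $O(N^{-4})$.

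Suppose none of these three events occurs. There is a success $t\in(2Z,4Z]$, since a free trajectory makes a tail attempt within $2Z$ slots. By Lemma~\ref{lem:settle}(b) there is a start in $(t,6Z]$. The last start $r\le7Z$ therefore satisfies $t<r<7Z-\tau$. By Lemma~\ref{lem:settle}(a) the state at time $r+\tau$ is settled, so slot $7Z$ is a success. Hence $1-s=O(N^{-3})\le N^{-2}$, and
\[
\gamma=\frac{a-s}{a}\le\frac{n(1-s)}{s}=O(N^{-2})\le\frac1N .
\]
This completes the proof of Theorem~\ref{thm:red}. \hfill$\square$

\parthead{Part~III: Implications for Performance Analysis}

\section{Limits on Modeling and Parameter Tuning}
\label{sec:implications}

\begin{corollary}\label{cor}
Unless P${}={}$NP, no algorithm with running time polynomial in $n$ and $S$ does any of the following for all backoff sequences:
\begin{enumerate}
\item[(a)] estimate $\gamma$ within a fixed additive error smaller than $1/2$;
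\item[(b)] estimate $\Theta$ within a factor $2^{S^{1/240}}$;
\item[(c)] select, from two given sequences, the one with the larger throughput.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), comparing the estimate with $1/2$ solves the gap problem for small $\epsilon$. For (b), the NP-hard instances of Lemma~\ref{lem:cover} allow $N=8n$. The throughputs in the two cases of Theorem~\ref{thm:red} then differ by a factor $\Omega(N^{2n})$. For large $n$ this exceeds $(2^N)^2$, and $S^{1/240}\le N$.

For (c), compare our sequence with the constant window $2n-1$. Under that window the nodes attempt independently at rate $1/n$, so $s=(1-1/n)^{n-1}\in[1/e,1/2]$. Its throughput is bounded away from both $0$ and $T_d/(1+T_s)$. For large $N$, it is thus the better sequence for yes-instances and the worse one for no-instances.
\end{proof}

\noindent\emph{Remarks:}
\begin{enumerate}
\item The constant estimate $1/2$ has error at most $1/2$. So in the worst case no polynomial time model improves on it by any fixed margin. This covers the models of \cite{bianchi,kumar,bk} and every refinement with polynomially many states, when evaluated with polynomially many iterations and bits of precision. Unless NP${}\subseteq{}$BPP, the same holds for randomized methods such as simulation.
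\item The efficient systems in Theorem~\ref{thm:red} are short term unfair in the sense of \cite{bk}. Since $W_0=1$, successes in adjacent slots belong to the same node. The mean success run length is therefore at least $s/(1-s)\ge N^2-1$.
\item In the reduction, efficient systems correspond to unsatisfiable formulas. Unless NP${}={}$coNP, efficiency therefore cannot always be certified by a short, quickly checkable proof, such as a small Lyapunov or linear programming certificate.
\item These are worst case statements about very long sequences. They do not contradict the numerical accuracy reported in \cite{bk}, and they say nothing about the parameters of the standard.
\end{enumerate}

\section{Conclusion}

For uniform backoff counters with a retry limit and arbitrary windows, the steady state of a homogeneous saturated cell is NP-hard to predict even roughly. Under ETH, the $S^n$ states of the exact chain give the true cost, up to a constant factor in the exponent. An accuracy guarantee for a parsimonious model must therefore use some structure of the backoff sequence. Monotonicity is the natural candidate, since our construction depends on small windows that follow large ones. Whether nondecreasing sequences admit a polynomial time approximation remains open.

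\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:cover}}

Take a 3-CNF formula with $m$ clauses, and an integer $n$ with $h=\lfloor n/3\rfloor-1\in\{1,\ldots,m\}$. Split the clauses into $h$ groups of at most $\lceil m/h\rceil$ clauses. Create one private element for each group. If a variable $z$ occurs in $q$ groups, number those groups by $i\in\mathbb Z/q\mathbb Z$ and create the elements $(z,i,0)$ and $(z,i,1)$.

Create one set for each group and each assignment to its variables that satisfies its clauses. The set contains the private element of the group. For each variable $z$ of the group it also contains $(z,i,b)$ and $(z,i+1,1-b)$, where $i$ is the number of the group for $z$ and $b$ is the assigned value.

A satisfying assignment of the formula gives $h$ sets that partition the elements. Conversely, a cover by at most $h$ sets uses exactly one set from each group, because of the private elements. Let $b_i$ be the value that the $i$th group gives to $z$. Of $(z,i,0)$ and $(z,i,1)$, only $(z,i,b_i)$ and $(z,i,1-b_{i-1})$ are covered, so $b_i=b_{i-1}$. The assignments are thus consistent and satisfy the formula. If some element lies in no set, the formula is unsatisfiable, so we may assume that this does not happen.

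Let $(U,\F)$ consist of three disjoint copies of this system and $n-3h-3\le2$ further elements, each with its own singleton set. If the formula is satisfiable, then $n-3$ members partition $U$. If not, every cover needs at least $3(h+1)+(n-3h-3)=n$ members.

For NP-hardness take $n=3m+3$, repeating clauses to make $m$ large. Then $h=m$, $|U|\le21m$ and $|\F|\le24m$, so $\nu\le8n$. For fixed $n$, we have $\nu=O(2^{3m/h})$ and $n\le8h$, and the instance is built in time $2^{O(m/h)}$. An algorithm running in time $O(\nu^{\kappa'n})$ would then decide satisfiability in time $O(2^{24\kappa'm})+2^{O(m/h)}$. This contradicts ETH if $\kappa'=\delta/24$ and $n$ is large. \hfill$\square$

\end{document}
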